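\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\hy}{\widehat{\mathbf{y}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\title{Multi-block ADMM with independent sampling:\\ the critical number of sweeps is two}
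\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-block Alternating Direction Method of Multipliers (ADMM) is an inexact Augmented Lagrangian Method with one Gauss-Seidel sweep per multiplier update. For quadratic programs, Cipolla and Gondzio showed that a larger, problem dependent, number of sweeps restores convergence. We determine the exact number when the blocks are sampled independently. Two sweeps give linear convergence, in mean square and almost surely, for every convex equality constrained quadratic program with a unique primal-dual solution, whatever the penalty, the partition and the conditioning. One sweep diverges exponentially in mean square on \emph{every} nonsingular linear system with at least $100$ blocks, although it converges in expectation. For these systems the least sufficient number of sweeps is therefore two instance by instance, and not only in the worst case. We also construct problems with eight blocks on which one sweep diverges almost surely, a behaviour that Sun, Luo and Ye had observed numerically.
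\end{abstract}

{\footnotesize
\noindent\textbf{Keywords}: Alternating Direction Method of Multipliers, inexact Augmented Lagrangian Method, randomized Gauss-Seidel, mean square stability\\
\textbf{MSC2020 Subject Classification:} 90C20 - 90C25 - 65F10 - 93E15}

\section{Introduction}
This work concerns the Quadratic Program (QP)
\begin{equation}\label{eq:QP}
\min_{\bx\in\R^d}\ \tfrac12\bx^TH\bx+\bg^T\bx\qquad\hbox{s.t. } A\bx=\bb,
\end{equation}
where $H$ is symmetric positive semidefinite, $A\in\R^{m\times d}$ has full row rank and $H+A^TA$ is positive definite. The variables are partitioned into $n\ge2$ blocks of arbitrary sizes. Strongly convex QPs are included. So are \emph{nonsingular linear systems}, by which we mean the case $H=0$, $m=d$.

The $n$-block Alternating Direction Method of Multipliers (ADMM) minimizes the augmented Lagrangian once in each block and then updates the multiplier. With three blocks it can already diverge on a linear system \cite{CHYY}. If the order of the blocks is shuffled at random, the expected iterates converge \cite{SLY,CLLY}. This says little about the iterates that one actually computes, as stressed in \cite{MZY}.

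Cipolla and Gondzio \cite{CG} proposed a different remedy. They regard ADMM as an inexact Augmented Lagrangian Method (iALM) whose inner solver is stopped after a single Gauss-Seidel sweep, and they prove that a bounded number of cyclic or shuffled sweeps per multiplier update is enough for convergence. Their bound depends on the conditioning of the inner linear system and on the starting point. Data dependent numbers of inner iterations also appear in \cite{JMX} for consensus problems, in \cite{LXY} for preconditioned primal-dual methods, and in \cite{LQ} for general convex problems. Other approaches change the method. In \cite{GXZ} the multiplier is updated after every block with a step reduced by the factor $n$ (see also \cite{LM}). In \cite{BS,CLST} the sweep is symmetrized, so that it becomes an exact proximal step.

The point of view of \cite{CG} raises two questions: how many sweeps are really needed, and which features of the problem determine this number? We answer both when the inner solver is the randomized Gauss-Seidel method of \cite{LL}. Thus the blocks are drawn independently and uniformly, and a \emph{sweep} consists of $n$ block minimizations. With one sweep this is the primal randomized ADMM of Sun, Luo and Ye \cite[Sec.~2.4]{SLY}. They reported that it diverges in almost all their tests on Gaussian matrices with $n\ge30$, and they left the phenomenon unexplained.

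Our first result is that \emph{two sweeps suffice for every problem} \eqref{eq:QP} (Theorem~\ref{th:two}). No damping, proximal term, stopping test or restriction on the penalty is needed. The inner systems are not solved to any prescribed accuracy, since two sweeps may reduce the inner error by a factor arbitrarily close to one. In the resulting complexity bound, the condition numbers of the outer and of the inner iteration are added rather than multiplied (Corollary~\ref{cor:complexity}).

Our second result is that \emph{one sweep fails on every nonsingular linear system} with $n\ge100$ blocks: the expected iterates converge, but the mean square error grows exponentially (Theorem~\ref{th:one}). This holds for any matrix and any partition, from the identity to the most ill-conditioned. Within this class, the answer to the second question is that no feature of the problem matters.

Finally, we show that the failure is not confined to rare trajectories. There are linear systems and strongly convex QPs with eight blocks on which one sweep diverges almost surely (Theorem~\ref{th:as}).

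The reason for this independence of the data is that the noise of the inner solver and the damping of the outer iteration scale in the same way with the conditioning. Their ratio is governed by the two identities \eqref{eq:two_identities}, which hold for all problems. These identities are the quadratic case of the standard potential function computation for randomized coordinate descent \cite{Nes}. We use them to bound the noise from above in Section~\ref{sec:variance} and from below in Section~\ref{sec:one}. Second moment operators were used for randomized ADMM in \cite{MZY}, as a test to be evaluated on a given instance.

\subsubsection*{Notation}
We write $\|\bv\|_X^2:=\bv^TX\bv$, and $\preceq$ is the order of symmetric matrices or self-adjoint operators. The pseudoinverse of $K$ is $K^\dagger$. Matrices carry the inner product $\langle X,Y\rangle=\tr(X^TY)$, and $\cI$ is the identity operator on symmetric matrices.

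\section{Augmented Lagrangian and random sweeps}\label{sec:setting}
For $\beta>0$ let
\[
\mathcal L_\beta(\bx,\bmu):=\tfrac12\bx^TH\bx+\bg^T\bx-\bmu^T(A\bx-\bb)+\tfrac\beta2\|A\bx-\bb\|^2,
\qquad H_\beta:=H+\beta A^TA .
\]
Let $(\overline\bx,\overline\bmu)$ be the unique primal-dual solution of \eqref{eq:QP}, and let $D$ be the block diagonal part of $H_\beta$. We set
\[
\rho_\beta:=\rho(I-\beta AH_\beta^{-1}A^T)<1,\qquad
\lambda_*:=\lambda_{\min}(D^{-1/2}H_\beta D^{-1/2})>0 .
\]
The spectral radius $\rho_\beta$ is the convergence factor of the exact ALM \cite[Sec.~3]{CG}, while $\lambda_*$ governs the speed of the inner solver.

\begin{definition}[The method iALM($N$)]
Given $(\bx^k,\bmu^k)$, start from $\bx^k$ and repeat the following step $N$ times: draw $i\in\{1,\dots,n\}$ uniformly and independently of the past, and minimize $\mathcal L_\beta(\cdot,\bmu^k)$ in the $i$-th block. Call the result $\bx^{k+1}$ and set
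\[
\bmu^{k+1}:=\bmu^k-\beta(A\bx^{k+1}-\bb).
\]
The number of sweeps is $s:=N/n$.
\end{definition}

We work with the variables
\[
\by:=H_\beta^{1/2}(\bx-\overline\bx),\qquad \bz:=H_\beta^{-1/2}A^T(\bmu-\overline\bmu),\qquad \bw:=\bz-\by
\]
and the matrix $K:=\beta H_\beta^{-1/2}A^TAH_\beta^{-1/2}$. Then $0\preceq K\preceq I$, the vector $\bz$ lies in the range of $K$, and
\begin{equation}\label{eq:K}
\|\bz\|^2\le\|\bz\|_{K^\dagger}^2=\beta^{-1}\|\bmu-\overline\bmu\|^2,\qquad \|K^\dagger\|=(1-\rho_\beta)^{-1}.
\end{equation}

Partition $R:=H_\beta^{1/2}D^{-1/2}=[R_1,\dots,R_n]$ by block columns. Since $R_i^TR_i=I$, the matrices $\Pi_i:=R_iR_i^T$ and $P_i:=I-\Pi_i$ are orthogonal projections. Up to a term independent of $\bx$, the augmented Lagrangian equals $\frac12\|\bw\|^2$. Hence minimizing in block $i$ replaces $\bw$ by $P_i\bw$, and iALM($N$) reads
\begin{equation}\label{eq:iteration}
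\by^{k+1}=\bz^k-E_k\bw^k,\qquad \bz^{k+1}=\bz^k-K\by^{k+1},
\end{equation}
where the $E_k$ are independent copies of $E=P_{i_N}\cdots P_{i_1}$. Define
\[
B:=\sum_{i=1}^n\Pi_i,\qquad P:=I-\frac Bn,\qquad \cP X:=\frac1n\sum_{i=1}^nP_iXP_i .
\]
Then $\E(E)=P^N$ and $\E(E^TXE)=\E(EXE^T)=\cP^NX$. The operator $\cP$ preserves the order of symmetric matrices. It is an average of orthogonal projections on the space of such matrices, so $0\preceq\cP\preceq\cI$.

\begin{lemma}\label{lem:basic}
We have $\lambda_*I\preceq B\prec nI$, $\tr B=d$ and $\|\by\|_{B^{-1}}=\|\bx-\overline\bx\|_D$. Moreover,
\begin{equation}\label{eq:two_identities}
\cP I=I-\frac Bn,\qquad \cP B^{-1}=B^{-1}-\frac{2I-B}{n}.
\end{equation}
\end{lemma}
\begin{proof}
The matrix $B=RR^T=H_\beta^{1/2}D^{-1}H_\beta^{1/2}$ has the spectrum of $R^TR=D^{-1/2}H_\beta D^{-1/2}$. This gives the lower bound, the trace and the identity of the norms. Since $R$ is invertible, no nonzero vector lies in the ranges of all the $\Pi_i$, and so $B\prec nI$. Finally, $R^TB^{-1}R=I$ implies $\Pi_iB^{-1}\Pi_i=\Pi_i$. Both identities now follow from $n(X-\cP X)=BX+XB-\sum_i\Pi_iX\Pi_i$.
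\end{proof}

In the sequel
\[
Q:=I-P^N,\qquad J:=Q^{-1}=h(B/n),\qquad h(t):=\frac1{1-(1-t)^N}.
\]
Bernoulli's inequality, applied to $(1-t)^N$ and to $(1+\frac t{1-t})^N$, gives
\begin{equation}\label{eq:h}
\max\Big\{1,\frac1{Nt}\Big\}\le h(t)\le1+\frac{1-t}{Nt},\qquad 0<t\le1 .
\end{equation}

\section{The variance of the inner solver}\label{sec:variance}
For a product $E$ of $M$ independent random projections, let
\[
\cN_M(X):=\E\big[(E-P^M)^TX(E-P^M)\big]=\cP^MX-P^MXP^M .
\]
The first expression shows that $\cN_M$ preserves order. The second gives
\begin{equation}\label{eq:split}
\cN_{M+M'}(X)=\cN_{M'}(\cP^MX)+P^{M'}\cN_M(X)P^{M'} .
\end{equation}
To measure time in sweeps we introduce $\Lambda:=-n\log P$, so that $P^M=e^{-M\Lambda/n}$.

\begin{lemma}\label{lem:variance}
Let $c\ge1$ and $\psi_c(\tau):=\max\{1,c+\frac12-\tau\}$. For every $M\ge1$,
\[
\cN_M\big((2\Lambda)^{-1}+cI\big)\preceq\int_0^{M/n}\psi_c\Big(\frac Mn-u\Big)\,\Lambda e^{-2u\Lambda}\,du .
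\]
\end{lemma}
\begin{proof}
Put $X_k:=\frac12B^{-1}+b_kI$ with $b_k:=\max\{\frac12,\,c-(k+\frac14)/n\}$. The inequality $-\log(1-t)\ge t/(1-t/2)$ gives $(2\Lambda)^{-1}+cI\preceq X_0$. By \eqref{eq:two_identities},
\[
\cP X_k=\tfrac12B^{-1}+\big(b_k-\tfrac1n\big)I-\big(b_k-\tfrac12\big)\tfrac Bn\preceq X_{k+1}.
\]
Repeated use of \eqref{eq:split} therefore yields
\begin{equation}\label{eq:sumN}
\cN_M(X_0)\preceq\sum_{k=0}^{M-1}P^{M-1-k}\,\cN_1(X_k)\,P^{M-1-k}.
\end{equation}

By \eqref{eq:two_identities}, $\cN_1(X_k)$ is a function of $B$. Let $t\in(0,1)$ be an eigenvalue of $B/n$, let $\lambda:=-n\log(1-t)$ and let $b:=b_k$. The corresponding eigenvalue of $\cN_1(X_k)$ is the left-hand side of the following inequality, which we now prove:
\begin{equation}\label{eq:cell}
t\Big(b+\frac12-\frac1{2n}-bt\Big)\le\int_0^{1/n}\psi_c\Big(\frac{k+1}n-u\Big)\lambda e^{-2u\lambda}\,du .
\end{equation}
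We have
\[
\int_0^{1/n}\lambda e^{-2u\lambda}du=t\Big(1-\frac t2\Big),\qquad
\int_0^{1/n}u\lambda e^{-2u\lambda}du\ge\frac{\lambda(1-t)^2}{2n^2}\ge\frac{t(1-t)^2}{2n}.
\]
If $b=\frac12$, then \eqref{eq:cell} follows from $\psi_c\ge1$. If $b>\frac12$, then $\psi_c(\frac{k+1}n-u)\ge a+u$ with $a:=b+\frac12-\frac3{4n}$. Since $b-\frac a2\ge\frac3{8n}$, the left-hand side of \eqref{eq:cell} is
\[
at\Big(1-\frac t2\Big)+\frac t{4n}-t^2\Big(b-\frac a2\Big)\le at\Big(1-\frac t2\Big)+\frac t{4n}\Big(1-\frac{3t}2\Big),
\]
and \eqref{eq:cell} follows from $1-\frac32t\le2(1-t)^2$.

Multiply \eqref{eq:cell} by $e^{-2\lambda(M-1-k)/n}$, sum over $k$ and use \eqref{eq:sumN}.
\end{proof}

A single application of Lemma~\ref{lem:variance} to the whole inner loop is not accurate enough to reach $s=2$. We apply it to the last sweep, estimate the resulting weight afresh, and then apply it to the earlier steps.

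\begin{lemma}\label{lem:key}
If $N\ge2n$, then
\[
\cN_N\big(J+\tfrac53I\big)\preceq2Q-\tfrac{22}{15}Q^2-\tfrac1{720}Q .
\]
\end{lemma}
\begin{proof}
\underline{Part 1: the last sweep.} Since $s\ge2$,
\[
J+\tfrac53I\preceq W:=(I-e^{-2\Lambda})^{-1}+\tfrac53I\preceq(2\Lambda)^{-1}+\tfrac83I .
\]
Lemma~\ref{lem:variance} gives $\cN_n(W)\preceq\int_0^1(\frac{13}6+u)\Lambda e^{-2u\Lambda}du$. Hence $\cP^nW=e^{-2\Lambda}W+\cN_n(W)$ is bounded above by the function
\[
\frac1{e^v-1}+\frac{1-e^{-v}}{2v}+\frac{13+e^{-v}}{12}
\]
evaluated at $v=2\Lambda$. The first two terms add up to at most $1/v$, because this is equivalent to $v\le\sinh v$. Thus $\cP^nW\preceq(2\Lambda)^{-1}+\frac76I$.

\underline{Part 2: the earlier steps.} Use \eqref{eq:split} with $M=n$, $M'=N-n$, and Lemma~\ref{lem:variance} with $c=\frac76$. We obtain
\[
\cN_N(W)\preceq\int_0^s\psi(s-u)\Lambda e^{-2u\Lambda}du,\qquad
\psi(\tau):=\begin{cases}\frac{19}6-\tau,&0\le\tau<1,\\[2pt] \max\{1,\frac83-\tau\},&\tau\ge1.\end{cases}
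\]
Substitute $u=s\sigma/2$. The function $\psi$ is nonincreasing and $s\ge2$, so $\psi(s-u)\le\psi(2-\sigma)$. On an eigenvector of $P^N=e^{-s\Lambda}$ with eigenvalue $\varrho\in(0,1)$, the integral is therefore at most
\begin{equation}\label{eq:byparts}
\frac12\int_0^2\psi(2-\sigma)(-\log\varrho)\varrho^\sigma d\sigma
=\frac12\Big(1+\int_{1/3}^2\varrho^\sigma d\sigma+\frac\varrho2-\frac{19}6\varrho^2\Big),
\end{equation}
where we integrated by parts.

\underline{Part 3: a scalar inequality.} The corresponding eigenvalue of $2Q-\frac{22}{15}Q^2$ is
\begin{equation}\label{eq:production}
\tfrac12\big(1+2\varrho-3\varrho^2+\tfrac1{15}(1-\varrho)^2\big).
\end{equation}
Write $\varrho=\zeta^3$. Simpson's rule on $[\frac13,1]$ and the $3/8$ rule on $[1,2]$ overestimate the integral of a function with nonnegative fourth derivative. Hence
\[
\int_{1/3}^2\varrho^\sigma d\sigma\le\frac{\zeta+4\zeta^2+\zeta^3}9+\frac{\zeta^3+3\zeta^4+3\zeta^5+\zeta^6}8 .
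\]
It follows that \eqref{eq:production} exceeds \eqref{eq:byparts} by at least $(1-\zeta)S(\zeta)/720$, where
\begin{align*}
S(\zeta)&=24-16\zeta-176\zeta^2+231\zeta^3+96\zeta^4-39\zeta^5\\
&=(2\zeta-1)^2\big(24+72\zeta+\tfrac{57}4\zeta^2\big)+8\zeta+\tfrac74\zeta^2+39\zeta^4(1-\zeta).
\end{align*}
To conclude, note that $S(\zeta)\ge24(2\zeta-1)^2+8\zeta>3$ and $3(1-\zeta)\ge1-\varrho$.
\end{proof}

\section{Inexact ALM with two or more sweeps}\label{sec:two}
Fix the current state $(\by,\bz)$ and let
\[
\bv:=Q\bw,\qquad\hy:=\by+\bv,\qquad\bxi:=(P^N-E)\bw .
\]
By \eqref{eq:iteration}, the next state $(\by^+,\bz^+)$ is the sum of its mean $(\hy,\bz-K\hy)$ and the centred noise $(\bxi,-K\bxi)$. Every quadratic form $V$ thus satisfies
\begin{equation}\label{eq:meanvar}
\E V(\by^+,\bz^+)=V(\hy,\bz-K\hy)+\E V(\bxi,-K\bxi).
\end{equation}
We denote the change along the mean step by $\Delta V:=V(\hy,\bz-K\hy)-V(\by,\bz)$, and we use three quadratic forms in $(\by,\bz)$:
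\[
V_1:=\|\by\|_{J-I}^2+\|\bz\|_{K^\dagger}^2,\qquad
V_2:=\tfrac12\|\by\|^2-\by^T\bz,\qquad
V_3:=\|\bv\|_J^2+\|\hy\|_K^2 .
\]
The mean inner iteration is symmetric, so it acts as a proximal step, as in \cite{BS,CLST}. The form $V_1$ is the usual Lyapunov function of the resulting proximal ALM, $V_3$ is the same function evaluated on the step, and $V_2$ is the augmented Lagrangian minus its optimal value.

\begin{lemma}\label{lem:forms}
We have
\begin{align*}
\Delta V_1&=-\|\bv\|_{J-I}^2-\|\hy\|_{2I-K}^2, & V_1(\bxi,-K\bxi)&\le\|\bxi\|_J^2,\\
\Delta V_2&=-\|\bv\|_{J-I/2}^2+\|\hy\|_K^2, & V_2(\bxi,-K\bxi)&\le\tfrac32\|\bxi\|^2,\\
\Delta V_3&\le-\|\bv\|^2, & V_3(\bxi,-K\bxi)&\le5\|\bxi\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
Expanding the squares gives
\begin{align*}
\Delta V_1&=2\hy^T(J-I)\bv-\|\bv\|_{J-I}^2-2\hy^T\bz+\|\hy\|_K^2,\\
\Delta V_2&=-\bv^T\bw+\tfrac12\|\bv\|^2+\|\hy\|_K^2 .
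\end{align*}
The first two formulas follow from $J\bv=\bw$ and $(J-I)\bv=\bz-\hy$. Let $\bv'$ be the value of $\bv$ at the state $(\hy,\bz-K\hy)$. Then $K\hy=(J-I)\bv-J\bv'$, and hence
\begin{align*}
\Delta V_3&=\|\bv'\|_J^2-\|\bv\|_J^2+2\hy^TK\bv'+\|\bv'\|_K^2\\
&=-\|\bv'-\bv\|_{J-I}^2-\|\bv'\|_{I-K}^2-\|\bv\|^2\le-\|\bv\|^2 .
\end{align*}
At $(\bxi,-K\bxi)$ the first two forms equal $\|\bxi\|^2_{J-I+K}$ and $\|\bxi\|^2_{I/2+K}$. With $\boldsymbol\eta:=(I+K)\bxi$, and using $Q^2\preceq Q\preceq I$, the third equals
\[
\|\boldsymbol\eta\|_Q^2+\|\bxi-Q\boldsymbol\eta\|_K^2\le\|\bxi\|^2+2(K\bxi)^TQ\boldsymbol\eta\le5\|\bxi\|^2 .\qedhere
\]
\end{proof}

We measure the error by
\[
\mathcal E_k:=\|\bx^k-\overline\bx\|_{H_\beta+D/s}^2+\beta^{-1}\|\bmu^k-\overline\bmu\|^2 .
\]

\begin{theorem}\label{th:two}
There is an absolute constant $c>0$ with the following property. For every problem \eqref{eq:QP}, every partition, every $\beta>0$, every $N\ge2n$ and every starting point, iALM($N$) satisfies
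\[
\E(\mathcal E_k)\le42\Big(1-\frac c\kappa\Big)^k\mathcal E_0,\qquad
\kappa:=\frac1{1-\rho_\beta}+\frac1{s\lambda_*}.
\]
Moreover, $(\bx^k,\bmu^k)$ converges R-linearly to $(\overline\bx,\overline\bmu)$ almost surely.
\end{theorem}
\begin{proof}
\underline{Part 1: descent.} Let $\delta:=1/2880$ and
\[
V:=(1+\delta)V_1+V_2+\tfrac1{30}V_3,\qquad \mathcal D:=\|\bw\|_Q^2+\|\hy\|^2,\qquad G:=2Q-\tfrac{22}{15}Q^2 .
\]
Lemma~\ref{lem:forms} gives $\Delta V\le-\|\bw\|_G^2-\delta\|\hy\|^2$. Together with Lemma~\ref{lem:key} and $G\preceq2Q$, it also gives
\[
\E V(\bxi,-K\bxi)\le(1+\delta)\,\bw^T\cN_N(J+\tfrac53I)\bw\le\|\bw\|_G^2-\tfrac1{1440}\|\bw\|_Q^2 .
\]
By \eqref{eq:meanvar},
\begin{equation}\label{eq:descent}
\E V(\by^+,\bz^+)\le V(\by,\bz)-\delta\mathcal D .
\end{equation}
Let $U:=\|\by\|_J^2+\|\bz\|_{K^\dagger}^2$. From $\by^T\bz\le\frac13\|\by\|^2+\frac34\|\bz\|^2$ we get $V\ge V_1+V_2\ge U/6$. Since $V_1\le U$, $V_2\le U$ and $V_3\le4U$, we also have $V\le\frac52U$.

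\underline{Part 2: the rate.} Let $V_4:=-\by^TJK^\dagger\bz$ and $\Theta:=\|J\|+\|K^\dagger\|$. Then $|V_4|\le\Theta U/4$. Using $J\bv=\bz-\by$,
\[
\E V_4(\by^+,\bz^+)-V_4(\by,\bz)=-\|\bz\|_{K^\dagger}^2+\by^TK^\dagger\bz+\hy^TJK^\dagger K\hy+\E(\bxi^TJK^\dagger K\bxi).
\]
We have $\|\by\|^2\le2\mathcal D$, and $\E\|\bxi\|^2\le2\mathcal D$ by Lemma~\ref{lem:key}. The right-hand side is therefore at most $-\frac12\|\bz\|_{K^\dagger}^2+3\Theta\mathcal D$.

The form $\widetilde V:=V+\delta V_4/(6\Theta)$ satisfies $U/7\le\widetilde V\le3U$. By \eqref{eq:descent} and $\|\by\|_J^2\le2\Theta\mathcal D$,
\[
\E\widetilde V(\by^+,\bz^+)\le\widetilde V-\frac\delta2\mathcal D-\frac\delta{12\Theta}\|\bz\|_{K^\dagger}^2
\le\widetilde V-\frac{\delta U}{12\Theta}\le\Big(1-\frac\delta{36\Theta}\Big)\widetilde V .
\]
Lemma~\ref{lem:basic}, \eqref{eq:K} and \eqref{eq:h} give $\Theta\le2\kappa$ and $\mathcal E_k/2\le U(\by^k,\bz^k)\le\mathcal E_k$. This proves the bound with $c=\delta/72$.

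Finally, for $1-c/\kappa<\vartheta<1$ the series $\sum_k\vartheta^{-k}\mathcal E_k$ has finite expectation, so it is finite almost surely.
\end{proof}

\begin{corollary}\label{cor:complexity}
With two sweeps per multiplier update, $\E(\mathcal E_k)\le\varepsilon\mathcal E_0$ holds after a total of
\[
O\Big(\Big(\frac1{1-\rho_\beta}+\frac1{\lambda_*}\Big)\log\frac1\varepsilon\Big)
\]
sweeps, for $0<\varepsilon\le\frac12$. The implied constant is absolute.
\end{corollary}

\section{Random ADMM: the iALM with one sweep}\label{sec:one}
\subsection{A test for divergence}
For a nonsingular linear system we have $K=I$. Setting $\bz^{-1}:=\by^0+\bz^0$, the iteration \eqref{eq:iteration} becomes
\begin{equation}\label{eq:twoterm}
\bz^{k+1}=E_k(2\bz^k-\bz^{k-1}),\qquad\by^k=\bz^{k-1}-\bz^k .
\end{equation}
The mean can be analysed as in \cite{SLY}. Each eigenvalue $\varrho\in(0,1)$ of $P^N$ contributes the roots of $\zeta^2-2\varrho\zeta+\varrho$, which have modulus $\sqrt\varrho$. Hence the expected iterates converge for every $N\ge1$.

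The second moments of $(\bz^k,\bz^{k-1})$ evolve by the operator
\[
\cT S:=\E(TST^T),\qquad T:=\begin{bmatrix}2E&-E\\ I&0\end{bmatrix}.
\]

\begin{definition}
The method \emph{diverges in mean square} if $\liminf_k\E(\mathcal E_k)^{1/k}>1$ for Lebesgue almost every starting point.
\end{definition}

This happens whenever $\rho(\cT)>1$. Indeed, $\cT$ preserves order, so $\tr\cT^kI\ge c'\rho(\cT)^k$ for some $c'>0$. The mean square error at step $k$ is then a positive semidefinite quadratic form in the initial error whose largest eigenvalue is at least $c''\rho(\cT)^k$. By the Borel-Cantelli lemma, almost every initial error has a component of size at least $k^{-2}$ along the corresponding unit eigenvector for all large $k$.

\begin{lemma}\label{lem:test}
Consider a nonsingular linear system. The operator $\cI-\cP$ is positive definite. If some symmetric $X$ satisfies
\begin{equation}\label{eq:test}
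\langle X,(\cI-\cP^N)^{-1}X\rangle>\tfrac12\tr(JX^2)+\tfrac34\tr(X^2),
\end{equation}
then $\rho(\cT)>1$.
\end{lemma}
\begin{proof}
Since $\|\Pi_iX\Pi_i\|_F\le\|\Pi_iX\|_F$,
\begin{equation}\label{eq:lowerB}
n\langle X,(\cI-\cP)X\rangle=2\tr(BX^2)-\sum_i\|\Pi_iX\Pi_i\|_F^2\ge\tr(BX^2),
\end{equation}
which proves the first claim.

Work in an orthonormal basis in which $P^N=\operatorname{diag}(\varrho_a)$. For $r\ge1$, let $\Phi_r$ be the positive definite operator that multiplies the $(a,b)$ entry of a symmetric matrix by
\[
\phi_{ab}(r):=\frac1{r^2}+\frac{4(r-\varrho_a)(r-\varrho_b)}{r(r^2-\varrho_a\varrho_b)} .
\]
Suppose that $Y=\cP^N\Phi_rY$ for a symmetric $Y\ne0$. The matrix $Z$ with entries $Z_{ab}:=2\varrho_a(r-\varrho_b)Y_{ab}/(r^2-\varrho_a\varrho_b)$ satisfies
\[
P^N(2Y-Z^T)=rZ,\qquad4Y-2Z-2Z^T+Y/r=r\Phi_rY .
\]
These relations show that $\left[\begin{smallmatrix}Y&Z\\ Z^T&Y/r\end{smallmatrix}\right]$ is an eigenvector of $\cT$ with eigenvalue $r$.

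The largest eigenvalue of $\Phi_r^{1/2}\cP^N\Phi_r^{1/2}$ is continuous in $r$ and tends to zero as $r\to\infty$. It is therefore enough to show that it exceeds one at $r=1$. Otherwise $\cP^N\preceq\Phi_1^{-1}\prec\cI$, and so $(\cI-\cP^N)^{-1}\preceq(\cI-\Phi_1^{-1})^{-1}$. This contradicts \eqref{eq:test}, because
\[
\Big(1-\frac1{\phi_{ab}(1)}\Big)^{-1}=\frac14\Big(\frac1{1-\varrho_a}+\frac1{1-\varrho_b}+3\Big).\qedhere
\]
\end{proof}

\subsection{Divergence on every linear system}
The left-hand side of \eqref{eq:test} depends on the relative position of the blocks, which the spectrum of $B$ does not determine. The next lemma supplies enough information to compare the two sides.

Let $\nu$ be the spectral measure of $\cI-\cP$ at $I$, so that $\langle I,\varphi(\cI-\cP)I\rangle=\int\varphi\,d\nu$. Let $\nu_0$ be the counting measure of the eigenvalues of $B/n$. Both measures live on $(0,1]$.

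\begin{lemma}\label{lem:measures}
The measures $\nu$ and $\nu_0$ have the same moments of orders $0$, $1$ and $2$. The first two of these are $d$ and $d/n$. Moreover,
\[
\int\frac{d\nu}{nt}=\frac12\int\frac{d\nu_0}{nt}+\frac d2,\qquad
\int\frac{d\nu}{t+a}\le\int\frac{d\nu_0}{t+a}\quad\hbox{for all }a>0 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:two_identities}, $(\cI-\cP)I=B/n$ and $n(\cI-\cP)(B^{-1}+I)=2I$. With $\tr B=d$, these give all the equalities. By \eqref{eq:lowerB}, $\cI-\cP$ dominates the operator $X\mapsto(BX+XB)/(2n)$, whose spectral measure at $I$ is $\nu_0$. The inequality follows because inversion reverses the order.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\gamma:=\frac{N-1}{2N}$ and $f(t):=\frac t{t+6/N}$. On $(0,1]$ we can write
\[
h(t)=\frac1{Nt}+\gamma(1+\ell(t))\quad\hbox{with}\quad f\le\ell\le1 .
\]
If $N>6$, then also $\ell\le\frac{3N^2}{2(N-1)(N-6)}\,f$.
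\end{lemma}
\begin{proof}
The case $N=1$ is trivial, so let $N\ge2$. The bound $\ell\le1$ is \eqref{eq:h}.

The increasing function $L(u):=\coth u-1/u$ is the ratio $I_{3/2}(u)/I_{1/2}(u)$ of modified Bessel functions. For $u>0$ and $\alpha\ge0$, the ratios $r_\alpha:=I_{\alpha+1}/I_\alpha$ lie in $(0,1)$ and satisfy $r_\alpha=u/(2\alpha+2+ur_{\alpha+1})$ \cite{Amos}. Hence
\[
\frac u{u+3}\le L(u)\le\frac u{3+u^2/(5+u)}\le\frac32\cdot\frac u{u+3},
\]
the last inequality being equivalent to $u^2-7u+15\ge0$.

For $1-t=e^{-\eta}$, the identity $(1-e^{-u})^{-1}=\frac12+\frac1u+\frac12L(\frac u2)$ gives
\[
\ell(t)=\frac{NL(N\eta/2)-L(\eta/2)}{N-1}.
\]
Thus $L(N\eta/2)\le\ell(t)\le\frac N{N-1}L(N\eta/2)$. Since $t\le\eta\le t/(1-t)$, we obtain $\ell\ge f$ and
\[
\ell(t)\le\frac{3N}{2(N-1)}\cdot\frac{Nt}{(N-6)t+6}\le\frac{3N^2}{2(N-1)(N-6)}f(t).
\]
The case $t=1$ follows by continuity.
\end{proof}

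\begin{theorem}\label{th:one}
Consider any nonsingular linear system, any partition into $n\ge100$ blocks and any $\beta>0$. If $1\le N\le n$, then iALM($N$) diverges in mean square.
\end{theorem}
\begin{proof}
Denote by $\Gamma(X)$ the left-hand side of \eqref{eq:test} minus the right-hand side. We exhibit an $X$ with $\Gamma(X)>0$.

\underline{Case $N<n$.} By Lemmas~\ref{lem:measures} and~\ref{lem:scalar},
\begin{align*}
\Gamma(I)&=\int h\,d\nu-\frac12\int h\,d\nu_0-\frac{3d}4\\
&=\frac{2n-2N-1}{4N}\,d+\gamma\Big(\int\ell\,d\nu-\frac12\int\ell\,d\nu_0\Big).
\end{align*}
The first term is positive. If $N\ge30$, then $\ell\le2f$, and $\int\ell\,d\nu\ge\int f\,d\nu\ge\int f\,d\nu_0$. So the second term is nonnegative. If $N<30$, the second term is at least $-d/4$ and the first exceeds $d/4$.

\underline{Case $N=n$.} Take $X:=I+B/n=(2\cI-\cP)I$ and put $\omega(t):=(1+t)^2$. Then
\[
\Gamma(X)=\int\omega h\,d\nu-\int\omega\Big(\frac h2+\frac34\Big)d\nu_0,\qquad
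\omega h=\frac1{nt}+\frac{2+t}n+\gamma\omega(1+\ell).
\]
With $a=6/n$, the function $\omega f$ is a quadratic polynomial minus $a(1-a)^2/(t+a)$. Lemma~\ref{lem:measures} therefore gives $\int\omega\ell\,d\nu\ge\int\omega f\,d\nu\ge\int\omega f\,d\nu_0$. The same lemma evaluates all the other integrals against $\nu$ exactly. Collecting the terms,
\[
\Gamma(X)\ge\int\Big[\gamma\omega\Big(f-\frac\ell2\Big)+\frac3{4n}-t-\Big(\frac12+\frac1{4n}\Big)t^2\Big]d\nu_0 .
\]
Since $\int t\,d\nu_0=d/n$, we may replace $\frac3{4n}$ by $\frac34t$. It remains to prove that
\begin{equation}\label{eq:last}
\gamma\Big(f(t)-\frac{\ell(t)}2\Big)>\frac{t+(2+1/n)t^2}{4(1+t)^2},\qquad0<t\le1 .
\end{equation}
For $n\ge100$ the right-hand side is at most $0.252\min\{t,\frac34\}$. On the left-hand side we have $\gamma\ge0.495$ and $f(t)\ge t/(t+0.06)$. Lemma~\ref{lem:scalar} gives $f-\ell/2\ge\max\{0.19f,\,f-\frac12\}$. We obtain the following bounds, which prove \eqref{eq:last}:
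\[
\begin{array}{c|ccc}
 &0<t\le0.3&0.3\le t\le0.6&0.6\le t\le1\\ \hline
\hbox{left-hand side}\ge&0.26\,t&0.16&0.20\\
\hbox{right-hand side}\le&0.252\,t&0.152&0.189
\end{array}
\]
In both cases Lemma~\ref{lem:test} applies.
\end{proof}

\begin{corollary}
Let $A$ be square and nonsingular, $n\ge100$ and $N\le n$. For every $H\succeq0$, iALM($N$) diverges in mean square for all sufficiently large $\beta$.
\end{corollary}
\begin{proof}
In the variables $(\bx-\overline\bx,(\bmu-\overline\bmu)/\beta)$ the iteration depends on $(H,\beta)$ only through $H/\beta$, and it does so continuously. The spectral radius of its second moment operator is thus continuous in $H/\beta$. It exceeds one at $H/\beta=0$.
\end{proof}

Some lower bound on $n$ is necessary in Theorem~\ref{th:one}. For $A=I$, each coordinate follows \eqref{eq:twoterm} with $E_k\in\{0,1\}$ of mean $\varrho=(1-1/n)^N$. Its second moment operator has the characteristic polynomial $r^3-3\varrho r^2+(4\varrho^2-\varrho)r-\varrho^2$. The spectral radius is a root, since the operator preserves order. The polynomial equals $(1-\varrho)(1-3\varrho)$ at $r=1$, and it increases on $[1,\infty)$ when $\varrho<\frac13$. So the method converges in mean square exactly when $(1-1/n)^N<\frac13$. For $N=n$ this means $n\le5$.

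\subsection{Almost sure divergence}
Divergence in mean square can be caused by rare trajectories: for $A=I$ the method terminates almost surely. We now construct problems on which almost every trajectory diverges. Their blocks are nearly identical, so the error oscillates slowly. We average the drift of its logarithm over the oscillations, following the approach of Khas'minskii \cite{Kh} to linear stochastic systems.

\begin{theorem}\label{th:as}
Let $n=N=8$ and $\beta=1$. There exist a nonsingular matrix $A$, a number $\chi_0>0$ and a nonempty open cone of starting points such that, for $H=\chi I$ with $0\le\chi\le\chi_0$, $\bg=0$ and $\bb=0$,
\[
\liminf_{k\to\infty}\frac1k\log\|(\bx^k,\bmu^k)\|>0\quad\hbox{almost surely.}
\]
\end{theorem}
\begin{proof}
\underline{Part 1: the problem.} All blocks have size $l$, and we regard $\bx$ as an $n\times l$ matrix with rows $x_i$. Let $\mathcal Z$ be the space of such matrices with $\sum_ix_i=0$, and let $\Pi:=I_n-\mathbf 1\mathbf 1^T/n$.

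Fix a small absolute constant $\eta>0$. For large $l$, the space $\mathcal Z$ has an orthonormal basis $\{X^\alpha\}$ with
\begin{equation}\label{eq:basis}
\Big\|X^\alpha(X^{\alpha'})^T-\frac{\delta_{\alpha\alpha'}}{n-1}\Pi\Big\|_F\le\eta\quad\hbox{for all }\alpha,\alpha' .
\end{equation}
To see this, apply a Haar distributed rotation to any orthonormal basis. Each entry of the matrices in \eqref{eq:basis} is a $2$-Lipschitz function of the rotation and has mean zero. By concentration on the special orthogonal group \cite[Ch.~5]{Meckes}, it exceeds $\eta/n$ in modulus with probability at most $2e^{-c'l}$, where $c'>0$ does not depend on $l$. There are $O(l^2)$ entries, so a union bound gives \eqref{eq:basis}.

Choose rationally independent $\omega_\alpha\in[1,2]$. Let $C$ be the self-adjoint map with $CX^\alpha=\omega_\alpha X^\alpha$ and $C=0$ on $\mathcal Z^\perp$. For small $\epsilon>0$ define
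\[
A\bx:=\Big(\sum_ix_i,\ \epsilon C\bx\Big)\in\R^l\times\mathcal Z,\qquad\chi_0:=\epsilon^3 .
\]
This $A$ is square and nonsingular. Write
\[
p:=\Pi\bx,\qquad\sum_ix_i=:\epsilon\sigma,\qquad\bmu=:(\epsilon\theta,u),\qquad a:=Cu,
\]
and let $r^2:=\|p\|^2+\|u\|^2$. The cone is $\{\|\theta\|<3r,\ \|\sigma\|<6r\}$. The $O(\cdot)$ terms below are uniform in $\epsilon$, in $\chi$, in the state within the cone, and in the sampled indices.

\underline{Part 2: one iteration.} Let $i_1,\dots,i_n$ be the sampled blocks, and let $\sigma_j$ be the value of $\sigma$ after $j$ steps. We have $D=I+O(\epsilon^2)$, and the gradient of $\mathcal L_1$ in block $i$ is $\epsilon(\sigma-\theta-a_i)+O(\epsilon^2r)$. Hence step $j$ changes block $i_j$ by $\epsilon(\theta-\sigma_{j-1}+a_{i_j})+O(\epsilon^2r)$, and
\begin{equation}\label{eq:fast}
\sigma_j=\theta+a_{i_j}+O(\epsilon r),\qquad\theta^+=\theta-\sigma_n=-a_{i_n}+O(\epsilon r).
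\end{equation}
Both $p$ and $u$ change by $O(\epsilon r)$, and
\begin{equation}\label{eq:slow}
\E(p^+)=p+\epsilon Cu+O(\epsilon^2r),\qquad u^+=u-\epsilon Cp+O(\epsilon^2r).
\end{equation}
Since $\|a_i\|\le2r$, the cone is invariant for small $\epsilon$, whichever indices are drawn.

Let $V:=\|\bx\|_D^2+\|\bmu\|^2=r^2(1+O(\epsilon^2))$. Denote the inner iterates by $\bx^{(j)}$, and put $F:=\mathcal L_1(\cdot,\bmu)$ and $\bd^j:=-D^{-1}\nabla F(\bx^{(j)})$. In conditional expectation, the step from $\bx^{(j)}$ changes $2F$ by $-\|\bd^j\|_D^2/n$, and it changes $\|\bx\|_D^2$ by
\[
\tfrac1n\big(\|\bd^j\|_D^2-2F(\bx^{(j)})-\|\bx^{(j)}\|_{H_\beta}^2\big).
\]
Also, $2F(\bx^{(n)})=\|\bmu^+\|^2-\|\bmu\|^2+\chi\|\bx^{(n)}\|^2$. Summing over the steps,
\begin{equation}\label{eq:exactdrift}
\E(V^+)-V=\frac1n\sum_{j=0}^{n-1}\E\Big[\Big(1-\frac{j+1}n\Big)\|\bd^j\|_D^2-\|\bx^{(j)}\|_{H_\beta}^2\Big]+O(\epsilon^3r^2).
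\end{equation}

\underline{Part 3: the drift of $\log V$.} Condition on the state two iterations earlier. Let $i$ be the last index drawn in the previous iteration, and $i'$ the last index drawn in the one before. By \eqref{eq:fast},
\[
\theta=-a_i+O(\epsilon r),\qquad\sigma=a_i-a_{i'}+O(\epsilon r).
\]
To this accuracy we may evaluate $p$, $u$ and $a$ at the earlier state. The indices $i,i',i_1,\dots,i_n$ are independent and uniform, and $\sum_ia_i=0$. Up to $O(\epsilon^3r^2)$, and for $j\ge1$, we therefore have
\begin{align*}
\E\|\bd^0\|_D^2&=6\epsilon^2\|a\|^2,\qquad\E\|\bd^j\|_D^2=2\epsilon^2\|a\|^2,\\
\E\|\bx^{(0)}\|_{H_\beta}^2&=\E\|\bx^{(j)}\|_{H_\beta}^2=\epsilon^2\big(\tfrac2n\|a\|^2+\|Cp\|^2\big).
\end{align*}
Substitution in \eqref{eq:exactdrift} gives
\[
\E(V^+-V)=\epsilon^2\Big[\Big(1+\frac{n-4}{n^2}\Big)\|a\|^2-\|Cp\|^2\Big]+O(\epsilon^3r^2).
\]

Pathwise, $V^+-V=2\epsilon Y+O(\epsilon^2r^2)$, where $M:=pa^T\in\R^{n\times n}$ and
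\[
Y=\sum_{j=1}^n\Big(M_{i_ji_j}-\frac{\tr M}n\Big)-\sum_{j=2}^nM_{i_ji_{j-1}}+M_{i_1i'}-2M_{i_1i}.
\]
The row and column sums of $M$ vanish, so these terms are orthogonal in $L^2$. Thus
\[
\E(Y^2)=\sum_{j=1}^n\Big(M_{jj}-\frac{\tr M}n\Big)^2+\frac{n+4}{n^2}\|M\|_F^2 .
\]
Now set $n=8$, and let $\mathcal F_k$ be the history up to iteration $k$. Expanding the logarithm,
\begin{equation}\label{eq:logdrift}
\E(\log V_{k+3}-\log V_{k+2}\mid\mathcal F_k)=\epsilon^2\Psi(p^k,u^k)+O(\epsilon^3),
\end{equation}
where
\[
\Psi:=\frac{\frac{17}{16}\|a\|^2-\|Cp\|^2}{r^2}-\frac{2\E(Y^2)}{r^4}.
\]
Write $M=\frac17\langle p,a\rangle\Pi+M'$. Then $\E(Y^2)\le\frac3{112}r^2\|a\|^2+c_1r^2\|M'\|_F$ with an absolute constant $c_1$. Since $\frac1{16}-\frac3{56}=\frac1{112}$,
\begin{equation}\label{eq:Psi}
r^2\Psi\ge\big(1+\tfrac1{112}\big)\|a\|^2-\|Cp\|^2-2c_1\|M'\|_F .
\end{equation}

\underline{Part 4: averaging.} The solutions of $\dot p=Cu$, $\dot u=-Cp$ are
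\[
p=\sum_\alpha r_\alpha\cos\varphi_\alpha\,X^\alpha,\qquad u=-\sum_\alpha r_\alpha\sin\varphi_\alpha\,X^\alpha,\qquad\dot\varphi_\alpha=\omega_\alpha,
\]
with constant $r_\alpha$ and $\sum_\alpha r_\alpha^2=r^2$. Average over independent uniform phases. Both $\|a\|^2$ and $\|Cp\|^2$ have average $\frac12\sum_\alpha\omega_\alpha^2r_\alpha^2\ge r^2/2$. The functions $\cos\varphi_\alpha\sin\varphi_{\alpha'}$ are pairwise orthogonal, so by \eqref{eq:basis} the average of $\|M'\|_F^2$ is at most $4\eta^2r^4$. By \eqref{eq:Psi}, the average of $\Psi$ is at least $\frac1{224}-4c_1\eta$. We choose $\eta$ so that this exceeds $\frac1{300}$.

On $r=1$, the function $\Psi$ is a trigonometric polynomial of degree at most four in the phases, with bounded coefficients. By rational independence, its time averages converge to its phase average, uniformly in the initial point. Fix $\tau\ge1$ such that every time average over $[0,\tau]$ is at least $\frac1{400}$, and let $k_0:=\lceil\tau/\epsilon\rceil$.

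During $k_0$ iterations, $r$ changes by a bounded factor. By \eqref{eq:slow}, one iteration equals the orthogonal flow for time $\epsilon$, plus a martingale difference of size $O(\epsilon r)$, plus an error $O(\epsilon^2r)$. Over these iterations $(p,u)$ therefore stays within $O(\sqrt\epsilon\,r)$ of the flow in $L^2$. The function $\Psi$ is smooth away from zero and homogeneous of degree zero. Summing \eqref{eq:logdrift}, we find for small $\epsilon$ that
\[
\E(\log V_{k+k_0+2}-\log V_{k+2}\mid\mathcal F_k)\ge\frac{\epsilon\tau}{400}-O(\epsilon^{3/2})\ge\frac{\epsilon\tau}{500}.
\]
These increments are bounded and $\mathcal F_{k+2k_0}$-measurable. Apply the strong law of large numbers for martingale differences along $k=jk_0$, separately for even and odd $j$. It gives $\liminf_kk^{-1}\log V_k>0$ almost surely.
\end{proof}

On the same problems, Theorem~\ref{th:two} shows that $16$ block minimizations per multiplier update, in place of $8$, give almost sure convergence from every starting point.

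\section{Conclusions}
We have determined how many independently sampled Gauss-Seidel sweeps the undamped Augmented Lagrangian Method needs on problem \eqref{eq:QP}. Two sweeps always give linear convergence, at a cost proportional to the sum of the outer and inner condition numbers (Section~\ref{sec:two}). One sweep diverges in mean square on every nonsingular linear system with at least $100$ blocks, and it can diverge almost surely (Section~\ref{sec:one}). For this sampling rule, the diagnosis of \cite{CG} is thus confirmed: a single sweep is too little, and convergence in expectation conceals the failure. One additional sweep removes it.

Our results do not locate the transition between $n$ and $2n$ block updates, and we have not tried to optimize the bound $n\ge100$. They also do not decide whether a single shuffled sweep, as in \cite{SLY}, converges almost surely on all linear systems.

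\end{document}
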